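# Minimum label $k$-connected spanning subgraphs with bounded color classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an edge-colored graph on $n$ vertices with at most $r$ edges per color, we look for a smallest set of colors whose edges keep the graph connected after any $k-1$ failures. For $k=1$ this is the Minimum Label Spanning Tree problem. For larger $k$, the approximability depends on what fails.

If single edges fail, a greedy algorithm has ratio $2\ln r+4$ for every $k$. For fixed $k$ and large $r$, this is optimal up to a factor $2+o(1)$ unless P=NP. If entire colors fail, we obtain the ratio $O(\log n+\log r\log k)$ in randomized quasi-polynomial time, and in randomized polynomial time when $k$ or $r$ is fixed. The product term is necessary: for large $r$ and $(\log r)^6\le k\le r^{1/4}$, the problem is NP-hard to approximate within $\Omega(\log r\log k)$. For unrestricted color classes and $k\le n$, the best ratio attainable under color failures in quasi-polynomial time is $\Theta(\log^2 n)$, unless NP has randomized quasi-polynomial time algorithms.

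**Keywords:** Labeled graphs; survivable network design; shared risk groups; hedge connectivity; approximation algorithms; hardness of approximation.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n\ge2$ vertices, with parallel edges allowed. Every edge carries one of $m$ colors, and every color occurs on at most $r$ edges. Choosing a color makes all its edges available. We consider two problems with an integer parameter $k$.

- In the *edge failure problem* MinLEC, we want a smallest color set whose edges still connect $V$ after the removal of any $k-1$ edges.
- In the *color failure problem* MinLCC, we want a smallest color set whose edges still connect $V$ after the removal of any $k-1$ colors.

In the weighted versions, every color $c$ has an integer weight $w(c)\ge0$, and the total weight is minimized. We assume that the set of all colors is feasible, and we write OPT for the optimal value.

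For $k=1$, both problems are the Minimum Label Spanning Tree problem of Chang & Leu [9]. Krumke & Wirth [18] showed that its approximability is logarithmic in $n$. Brüggemann, Monnot & Woeginger [3] studied bounded color classes. They proved that the problem is polynomial for $r=2$ and APX-complete for $r\ge3$, and that local search has ratio $(r+1)/2$. The greedy analysis of Wolsey [28] gives the ratio $H_r=1+\frac12+\dots+\frac1r$; see Hassin, Monnot & Segev [14] for further results. The motivation in [9] comes from communication networks, where a tree is disconnected by a single failure. This raises the question of whether the ratio $O(\log r)$ persists under higher connectivity requirements.

For MinLEC, the algorithm of Khuller & Vishkin [17] gives the ratio $2r$. Logarithmic ratios are known for capacitated and for multi-criteria $k$-edge-connected subgraphs (Chakrabarty, Chekuri, Khanna & Korula [5]; Taziki & Vakilian [24]). We know of no earlier ratio for MinLEC that is sublinear in $r$ and independent of $n$ and $k$.

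Color failures model shared risk groups (Coudert et al. [10]). Ghaffari, Karger & Panigrahi [12] call the corresponding connectivity *hedge connectivity*, and they compute it in randomized quasi-polynomial time. Jaffke et al. [15] showed that polynomial time is impossible under the Exponential Time Hypothesis, so even testing feasibility in MinLCC is difficult. Random samples of colors are analyzed in [12] and by Chandrasekaran, Chekuri, Wang & Zhu [7]. These results preserve connectedness or approximate connectivity, whereas MinLCC requires the full value $k$. Pintér & Varga [22] minimize the number of edges under color failures.

**Results of this paper.** We assume $r,k\ge2$, and $\log$ denotes the binary logarithm. The question above has a positive answer for edge failures and a negative answer for color failures.

In Section 3 we give a deterministic polynomial time $(2\ln r+4)$-approximation for MinLEC, valid for all $k$ (Theorem 3.3). With weights we obtain a randomized $O(\log r+\log k)$-approximation (Theorem 3.4).

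In Section 4 we prove a sampling theorem for color failures. It yields a randomized $O(\log n+\log\min\{r,n\}\cdot\log k)$-approximation for weighted MinLCC (Theorem 4.2). The running time is quasi-polynomial, and it is polynomial for fixed $k$ or fixed $r$.

In Section 5 we show that unweighted MinLCC is NP-hard to approximate within $\Omega(\log r\log k)$, if $r$ is large and $(\log r)^6\le k\le r^{1/4}$ (Theorem 5.3). For $k\le n$ and unrestricted $r$, the upper and lower bounds meet at $\Theta(\log^2n)$ for quasi-polynomial time, unless NP has randomized quasi-polynomial time algorithms (Theorem 5.4). Thus a problem that only asks for uniform spanning connectivity has the polylogarithmic hardness known from group Steiner trees (Halperin & Krauthgamer [13]).

We use several known ideas. Locating small cuts through tree packings is familiar from Karger [16]. Theorem 3.4 combines the knapsack cover inequalities of Carr et al. [4] with the quasi-uniform sampling of Varadarajan [27], as developed in [6] and [2]. The contraction argument in Section 4, with its distinction between large and small colors, builds on [12]. The reduction in Section 5 follows the set cover reductions of Lund & Yannakakis [19] and Feige [11]. Its new ingredient is a small graph with quasi-polynomially many prescribed minimum color cuts. A different encoding of many simultaneous choices by color cuts appears in [15].

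## 2 Cuts and color sets

A *cut* is a vertex set $S$ with $\emptyset\ne S\ne V$, and we identify it with its complement. Let $d_c(S)$ be the number of edges of color $c$ with exactly one endpoint in $S$. For a color set $X$, let $d_X(S)=\sum_{c\in X}d_c(S)$. Color $c$ *crosses* $S$ if $d_c(S)>0$, and $\partial S$ is the set of colors that cross $S$. A color *touches* the endpoints of its edges.

**Definition 2.1** *A color set $X$ is $k$-edge-connected if $d_X(S)\ge k$ for all cuts $S$. It is $k$-color-connected if $|X\cap\partial S|\ge k$ for all cuts $S$.*

These are the feasible sets of MinLEC and MinLCC, respectively. Every $k$-color-connected set is $k$-edge-connected.

To *contract* a color set, we contract all its edges and discard the loops. The cuts of the resulting graph correspond to the cuts that none of the contracted colors crosses. If the contracted colors touch $t$ vertices, then the number of vertices drops by at least $t/2$.

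A cut is *fundamental* for a spanning tree if exactly one tree edge crosses it.

**Observation 2.2** *The fundamental cuts of a spanning tree split a given set of $t\ge2$ vertices in at most $2t$ different ways.*

**Proof.** The smallest subtree containing these vertices decomposes into at most $2t-3$ paths whose inner vertices have degree two in the subtree and lie outside the given set. All edges of one path induce the same split. All edges outside the subtree induce the trivial split. ■

## 3 Edge failures

Our algorithms have two phases. The first phase buys a tree packing. Only few cuts remain too small afterwards, and the second phase covers them.

**Lemma 3.1** *For weighted* MinLEC, *one can find in polynomial time a color set $A$ with $w(A)\le H_{2r}\,\mathrm{OPT}$, together with spanning trees $T_1,\dots,T_k$ that only use colors from $A$ and that altogether use every edge at most twice.*

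**Proof.** Duplicate every edge. Let $\rho(X)$ be the maximum size of a union of $k$ forests in the duplicated graph that only use colors from $X$. This is the rank of the edges with colors in $X$ in the union of $k$ graphic matroids. Hence $\rho$ is integer-valued, monotone, submodular, and computable in polynomial time. Moreover $\rho(\{c\})\le2r$.

If $X$ is $k$-edge-connected, then its duplicated edges form a $2k$-edge-connected graph. By the theorem of Nash-Williams [21] and Tutte [26], this graph has $k$ edge-disjoint spanning trees. Thus $\rho(X)=k(n-1)$, which is the maximum possible value.

By Wolsey [28], the greedy algorithm for submodular cover reaches this value with at most $H_{2r}$ times the minimum necessary weight. The matroid union algorithm then produces the trees. ■

Let $\mathcal D$ be the family of cuts $S$ with $d_A(S)<k$.

**Lemma 3.2** *Every cut in $\mathcal D$ is fundamental for one of $T_1,\dots,T_k$, and*
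$$\sum_{S\in\mathcal D}\bigl(k-d_A(S)\bigr)\;\le\;\frac{k(n-1)}2.\tag{1}$$

**Proof.** Suppose that $S\in\mathcal D$ is fundamental for exactly $j$ of the trees. Every other tree crosses $S$ at least twice, so there are at least $2k-j$ crossings. There are at most $2d_A(S)$ crossings, and therefore $j\ge2(k-d_A(S))>0$. Since every tree has $n-1$ fundamental cuts, summing over $S$ gives (1). ■

In particular, $\mathcal D$ can be listed in polynomial time.

**Theorem 3.3** *For all $r$ and $k$, unweighted* MinLEC *has a deterministic polynomial time approximation algorithm with ratio $2\ln r+4$.*

**Proof.** An optimal set $X^*$ gives every vertex degree at least $k$. Hence $r\cdot\mathrm{OPT}\ge kn/2$. Define
$$\Delta(X)=\sum_{S\in\mathcal D}\max\{0,\;k-d_{A\cup X}(S)\}.$$
Then $A\cup X$ is feasible if and only if $\Delta(X)=0$. By (1), we have $\Delta(\emptyset)\le r\cdot\mathrm{OPT}$.

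Starting from $X=\emptyset$, repeatedly add a color that decreases $\Delta$ the most. The function $\Delta$ is non-increasing and supermodular, and $\Delta(X^*)=0$. So every step decreases $\Delta(X)$ by at least $\Delta(X)/\mathrm{OPT}$. After $\lceil \mathrm{OPT}\cdot\ln r\rceil$ steps we have $\Delta(X)\le\mathrm{OPT}$. Since $\Delta$ is integer-valued, at most OPT further steps follow. Altogether,
$$|A\cup X|\le(H_{2r}+\ln r+2)\,\mathrm{OPT}\le(2\ln r+4)\,\mathrm{OPT}.\qquad■$$

With weights, the degree bound on OPT is no longer available. We use Observation 2.2 instead.

**Theorem 3.4** *Weighted* MinLEC *has a randomized polynomial time algorithm that returns a feasible set of expected weight $O(\log r+\log k)\cdot\mathrm{OPT}$.*

**Proof.** Let $L=\lceil C\ln(rk)\rceil\ge32$, where $C$ is a sufficiently large constant.

*The relaxation.* For a color set $B\supseteq A$, call a cut $S\in\mathcal D$ *open* if $b(S)=k-d_B(S)$ is positive. For an open cut $S$ and $c\notin B$, put $\varphi_S(c)=\min\{1,d_c(S)/b(S)\}$. The non-zero values of $\varphi_S$ lie in $[1/k,1]$. The incidence vector $x$ of every feasible set satisfies the knapsack cover inequalities
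$$\varphi_S\cdot x:=\sum_{c\notin B}\varphi_S(c)\,x_c\;\ge\;1.\tag{2}$$
As in [4], we run the ellipsoid method and test every candidate $x$ only against the set $B=A\cup\{c:x_c\ge1/L\}$. In polynomial time, this gives a vector $x\in[0,1]^m$ with $w\cdot x\le\mathrm{OPT}$ that satisfies (2) for its own set $B$.

We buy $B$, whose weight is at most $(H_{2r}+L)\mathrm{OPT}$. It then suffices to buy, for every open cut $S$, further colors of total $\varphi_S$-value at least $1$.

*The rounding.* Let $p=\lceil\log m\rceil$. For $c\notin B$, let $y^p_c$ be $Lx_c$ rounded down to a multiple of $2^{-p}$. Then $\varphi_S\cdot y^p\ge L-1$ for every open $S$. In rounds $i=p,\dots,1$, we obtain $y^{i-1}$ from $y^i$ by changing every odd multiple of $2^{-i}$ by $\pm2^{-i}$, with independent fair signs. All entries stay in $[0,1]$, and $y^0$ is integral.

Put $\varepsilon_i=2^{-i/4}L/8$, so that $\sum_{i\ge1}\varepsilon_i<2L/3$. Some cuts will be *repaired* along the way. We maintain that every unrepaired open cut satisfies
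$$\varphi_S\cdot y^i\;\ge\;L-1-\sum_{j=i+1}^p\varepsilon_j\;\ge\;1.\tag{3}$$

In round $i$, list the support of $y^i$ as $c_1,c_2,\dots$ by non-increasing weight. For an unrepaired open cut $S$, consider the subsequence of colors with $\varphi_S(c)>0$. Its *tail* is the shortest final segment of total $\varphi_S$-value at least $1$, and the rest is its *head*. The tail exists by (3). It has at most $k$ colors and total $\varphi_S$-value below $2$.

Let $\mu$ and $\mu'$ be the contributions of the head to $\varphi_S\cdot y^i$ and to $\varphi_S\cdot y^{i-1}$. The head *fails* if
$$\mu'<\min\{\mu,L\}-\varepsilon_i/2 .$$
In this case we repair $S$ by buying its tail. Otherwise (3) is preserved, because the contribution of the tail drops by at most $2^{1-i}\le\varepsilon_i/2$. At the end we buy the support of $y^0$. The resulting set is feasible, and $\mathbf E[w\cdot y^i]\le L\cdot\mathrm{OPT}$ holds for all $i$.

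*The cost of the repairs.* Fix $i$ and $y^i$. The difference $\mu'-\mu$ is a sum of independent random signs with coefficients whose squares add up to at most $2^{-i}\mu$. By Hoeffding's inequality,
$$\Pr[\mu'<\mu-\lambda]\le\exp\bigl(-2^i\lambda^2/(2\mu)\bigr).$$
Use $\lambda=\varepsilon_i/2$ if $0<\mu\le2L$, and $\lambda=\mu/2$ if $\mu>2L$. It follows that a given head fails with probability at most $\delta_i=\exp(-2^{i/2}L/1024)$.

For $h\ge0$, let $P_h=\{c_j:j<2^{h+1}\}$, and let $P_{-1}=\emptyset$. The colors in $P_h$ touch fewer than $2^{h+2}r$ vertices. There are $k$ trees and at most $k$ values of $b(S)$. By Lemma 3.2 and Observation 2.2, the functions $\varphi_S$ therefore have at most $8rk^22^h$ different restrictions to $P_h$.

If the tail of $S$ meets $P_h$, then the head of $S$ lies in $P_h$. It arises from the restriction of $\varphi_S$ by dropping its last $j$ supporting colors for some $j\le k$, and these $j$ colors are the part of the tail in $P_h$. So the expected number of colors of $P_h$ bought in this round is at most $8rk^42^h\delta_i$.

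The colors in $P_h\setminus P_{h-1}$ have weight at most $w(c_{2^h})$, and
$$\sum_h2^hw(c_{2^h})\le2\sum_jw(c_j)\le2^{i+1}\,w\cdot y^i.$$
Hence all repairs together have expected weight at most $16rk^4L\cdot\mathrm{OPT}\cdot\sum_{i\ge1}2^i\delta_i$. For large $C$, this is at most $L\cdot\mathrm{OPT}$. ■

## 4 Color failures

A cut that is crossed by few colors may contain many edges, so Lemma 3.2 does not control the deficient cuts of MinLCC. We analyze random sampling directly.

Fix $r$ and $k$. A *state* consists of a graph with at most $r$ edges per color, an integer $\kappa$ with $1\le\kappa\le k$, a color set $B$, and rates $x_c\in[0,\frac14]$ for the colors outside $B$. We require that
$$|B\cap\partial S|+\sum_{c\in\partial S\setminus B}x_c\;\ge\;\kappa-\tfrac12\qquad\text{for every cut }S.\tag{4}$$
Every color $c\notin B$ *arrives* after an independent exponential time with rate $x_c$, and then joins $B$. Let $T$ be the first time at which $B$ is $\kappa$-color-connected. Condition (4) is preserved by arrivals and by contractions.

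**Lemma 4.1** *Every state on $n$ vertices satisfies*
$$\mathbf E\bigl[e^{T/16}\bigr]\;\le\;\Phi(n):=n^{280}\cdot\min\{n,16r\}^{48\ln(2k)}.$$

**Proof.** We use induction on $n$. For $n=1$ there are no cuts, and $T=0$. Let $n\ge2$. A color is *large* if it touches at least $n/8$ vertices, and *small* otherwise. There are no large colors if $n>16r$.

*Step 1: Waiting.* The *need* of a vertex $v$ is $\kappa$, minus the number of large colors in $B$, minus the number of small colors in $B$ that touch $v$. Needs never increase. Call $v$ *poor* while its need is positive.

Suppose that $v$ initially has need $j\ge1$. By (4) for $S=\{v\}$, the colors outside $B$ that touch $v$ have total rate at least $j-\frac12\ge j/2$. Each of their arrivals decreases the need of $v$ by one. As long as fewer than $j$ of them have arrived, the others have total rate at least $j/4$.

Thus the time $\tau_v$ for which $v$ stays poor is stochastically dominated by a sum of $j$ independent exponential variables of rate $j/4$. Consequently,
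$$\mathbf E[e^{\tau_v/8}]\le\Bigl(1-\frac1{2j}\Bigr)^{-j}\le2.$$
Let $\tau$ be the first time at which at most $n/2$ vertices are poor. Two applications of Markov's inequality give $\Pr[\tau>t]\le4e^{-t/8}$. Hence
$$\mathbf E[e^{\tau/16}]=1+\frac1{16}\int_0^\infty e^{t/16}\Pr[\tau>t]\,dt\le5.\tag{5}$$

*Step 2: Contracting.* Condition on the history up to time $\tau$, and restart the clock. From now on $B$ denotes the color set at the restart, and $T'$ the remaining time until $\kappa$-color-connectivity is reached.

Let $\Lambda$ consist of all large colors in $B$ if there are fewer than $\kappa$ of them, and of any $\kappa$ of them otherwise. Put $\kappa'=\kappa-|\Lambda|$. For a color set $Q$, let $T_Q$ be the completion time of the state obtained by contracting $Q$, run with the same arrivals. Call $Q$ *good* if it touches at least $n/24$ vertices. Contracting a good set leaves at most $47n/48$ vertices. Every single color in $\Lambda$ forms a good set.

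Fix a time $t$ and an outcome of the arrivals with $T'>t$. Then some cut $S$ is crossed by fewer than $\kappa$ of the colors present at time $t$. If some $c\in\Lambda$ does not cross $S$, then $T_{\{c\}}>t$.

Now suppose that all colors in $\Lambda$ cross $S$. Then $\kappa'\ge1$, the set $\Lambda$ contains all large colors of $B$, and at most $\kappa'-1$ small colors of $B$ cross $S$. Since each of these touches fewer than $n/8$ vertices, fewer than $n/4$ vertices are touched by more than $\kappa'/2$ of them. On the other hand, at least $n/2$ vertices are not poor, and each of those is touched by at least $\kappa'$ small colors of $B$. So at least $n/4$ vertices are each touched by at least $\kappa'/2$ small colors of $B$ that do not cross $S$.

Let $Q$ contain every small color of $B$ with probability $1/\kappa'$, independently of each other and of the arrivals. With probability at least $(1-1/\kappa')^{\kappa'-1}\ge1/e$, no color in $Q$ crosses $S$. The colors in $Q$ that do not cross $S$ touch at least $(1-e^{-1/2})n/4\ge n/12$ vertices in expectation. Hence they touch at least $n/24$ vertices with probability at least $1/24$. These two events are independent. So with probability at least $1/(24e)>1/66$, the set $Q$ is good and $T_Q>t$.

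The distribution of $Q$ does not depend on $S$. Averaging over the arrivals yields
$$\Pr[T'>t]\;\le\;\sum_{c\in\Lambda}\Pr[T_{\{c\}}>t]+66\,\Pr[Q\text{ is good and }T_Q>t],$$
where the last term is omitted if $\kappa'=0$. We integrate as in (5) and apply the induction hypothesis. This gives $\mathbf E[e^{T'/16}]\le(|\Lambda|+66)\,\Phi(47n/48)$.

Since $T\le\tau+T'$, inequality (5) now implies
$$\mathbf E[e^{T/16}]\le\begin{cases}330\,\Phi(47n/48)&\text{if }n>16r,\\ 330\cdot2k\cdot\Phi(47n/48)&\text{if }n\le16r.\end{cases}$$
Both expressions are at most $\Phi(n)$, because $(48/47)^{280}\ge330$ and $(48/47)^{48\ln(2k)}\ge2k$. ■

**Theorem 4.2** *Weighted* MinLCC *has a randomized algorithm that with high probability returns a feasible set of weight*
$$O\bigl(\log n+\log\min\{r,n\}\cdot\log k\bigr)\cdot\mathrm{OPT}.$$
*Its running time is quasi-polynomial. It is polynomial if $k$ is fixed or if $r$ is fixed.*

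**Proof.** Consider the linear program that minimizes $w\cdot x$ over $x\in[0,1]^m$, subject to $x(\partial S)\ge k$ for all cuts $S$.

A cut crossed by the minimum number of colors can be found in randomized quasi-polynomial time, and this problem has a randomized polynomial time approximation scheme [12]. For fixed $r$ it can be solved in randomized polynomial time [8].

Given $x$, replace every color $c$ by $\lceil8mx_c\rceil$ parallel colors. Use one of these algorithms to find a cut $S_0$ that is within a factor $1+1/(4k)$ of the minimum. Either $x(\partial S_0)<k$, and we have a violated constraint, or every cut satisfies
$$x(\partial S)\ge\frac{k}{1+1/(4k)}-\frac18\ge k-\frac12 .$$
So within the stated time, the ellipsoid method finds a vector $x$ with $w\cdot x\le\mathrm{OPT}$ and $x(\partial S)\ge k-\frac12$ for all $S$.

Let $L=\lceil16\ln(4\Phi(n))\rceil$. Buy $B=\{c:x_c>\frac14\}$, and buy every other color independently with probability $\min\{1,Lx_c\}$. This is at least the probability that the color arrives by time $L$. By Lemma 4.1 with $\kappa=k$, the result is feasible with probability at least $3/4$. Its weight is at most $4L\cdot\mathrm{OPT}$ with probability at least $3/4$. The same cut algorithms test feasibility, so we can repeat the sampling and keep the lightest feasible set. ■

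## 5 Complexity and in-approximability

We first record the lower bound that both problems inherit from set cover.

**Observation 5.1** *For large $r$ and $k\le\sqrt r$, unweighted* MinLEC *and unweighted* MinLCC *are NP-hard to approximate within $\ln(r/k)-O(\ln\ln r)$.*

**Proof.** Set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$ (Trevisan [25]). Take $d=\lfloor r/(k\ln r)\rfloor$ and an instance with $N\ge r$ elements.

Create a root and one vertex per element. Every set becomes a color that joins the root to its elements. Split the elements into $\lceil N/r\rceil$ groups of size at most $r$. Give every group $k-1$ filler colors, each of which joins the root to the whole group.

In both problems, every feasible set contains a set cover, and every set cover together with all fillers is feasible. There are at most $2kN/r$ fillers. Since a cover needs at least $N/d$ sets, this is at most $2/\ln r$ times the optimal cover size. ■

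To go beyond $\ln r$, we need many more critical cuts than vertices. For positive integers $a$ and $q$, we define a gadget $Z(a,q)$. It has a root $s$ and the vertices $(y,z)$ with $y\in\{0,1\}^a$ and $z\in\{0,\dots,aq\}$. Let $\mathbf 1_i$ be the $i$th unit vector. For $1\le i\le a$ and $1\le\tau\le q$, there is a color $c(i,\tau)$ with the following edges.

(E1) For $y_i=0$ and $z+\tau\le aq$, the vertex $(y,z)$ is matched to $(y+\mathbf 1_i,\,z+\tau)$.

(E2) Every vertex $(y,z)$ that is not matched in (E1) is joined to $s$.

(E3) Every vertex $(\mathbf 0,z)$ with $z\ne0$ is joined to $s$.

For $\sigma\in\{1,\dots,q\}^a$, the *sheet* of $\sigma$ is the cut
$$S_\sigma=\bigl\{(y,\;\sigma\cdot y):y\in\{0,1\}^a\bigr\}.$$

**Lemma 5.2** *Every sheet of $Z(a,q)$ is crossed by exactly $a(q-1)$ colors. Every other cut is crossed by more than $a(q-1)$ colors.*

**Proof.** Consider a cut $S$ with $s\notin S$. Color $c(i,\tau)$ does not cross $S$ if and only if $S$ is a union of its matched pairs and contains no vertex $(\mathbf 0,z)$ with $z\ne0$.

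Suppose that neither $c(i,\tau)$ nor $c(i,\tau')$ crosses $S$, where $\tau>\tau'$. Among the vertices $(y,z)\in S$ with $y_i=0$, choose one with maximum $z$. The first color forces $(y+\mathbf 1_i,z+\tau)$ into $S$. The second color then forces $(y,z+\tau-\tau')$ into $S$, which contradicts the choice of $z$.

So for every $i$, at most one color $c(i,\tau)$ does not cross $S$. Hence at least $a(q-1)$ colors cross $S$.

If equality holds, let $c(1,\sigma_1),\dots,c(a,\sigma_a)$ be the colors that do not cross $S$. Start from any $(y,z)\in S$ and follow their matchings to set the coordinates of $y$ to zero. This shows that $(\mathbf 0,z-\sigma\cdot y)\in S$, and therefore $z=\sigma\cdot y$. Thus $S\subseteq S_\sigma$. These matchings connect $S_\sigma$, so $S=S_\sigma$. Conversely, none of the colors $c(i,\sigma_i)$ crosses $S_\sigma$. ■

The gadget has only $2^a(aq+1)+1$ vertices, but it has $q^a$ minimum color cuts. Moreover, single edges can read the coordinates of $\sigma$:
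$$\text{an edge from }s\text{ to }(\mathbf 1_i,\tau)\text{ crosses }S_\sigma\iff\sigma_i=\tau.\tag{6}$$

We reduce from *Label Cover*. An instance consists of a $D$-regular bipartite graph with sides $U$ and $U'$, label sets $\Sigma'$ for $U$ and $\Sigma$ for $U'$, and a map $\pi_f:\Sigma'\to\Sigma$ for every edge $f$. A labeling satisfies the edge $f=[u,v]$, with $u\in U$, if $\pi_f$ maps the label of $u$ to the label of $v$.

The PCP theorem [1] and parallel repetition [23] give the following; see [11]. For every $\varepsilon\in(0,\frac12)$, a 3-SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\varepsilon))}$ into an instance with $D,|\Sigma|,|\Sigma'|\le\varepsilon^{-O(1)}$. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\varepsilon$-fraction of them. (The two sides in [11] have different degrees. Cloning vertices makes the degrees equal and does not change the optimal fraction.)

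**Theorem 5.3** *There is a constant $\gamma>0$ such that for all sufficiently large $r$ and all $k$ with $(\log r)^6\le k\le r^{1/4}$, unweighted* MinLCC *with these fixed parameters is NP-hard to approximate within $\gamma\log r\log k$.*

**Proof.** Put
$$a=\lfloor\tfrac14\log r\rfloor,\qquad b=\lfloor\tfrac12\log k\rfloor,\qquad\ell=\lfloor ab/6\rfloor .$$
Take a Label Cover instance with $\varepsilon=\ell^{-2}$, so that $D$ and $|\Sigma|$ are polylogarithmic in $r$. By taking disjoint copies, we may assume that $\nu=|U|+|U'|\ge2k$.

*Two auxiliary families.* We use a universal family and a family of hash functions, in the spirit of Naor, Schulman & Srinivasan [20].

(F1) There are sets $Y_1,\dots,Y_q\subseteq\Sigma$, with $q\le2^bb\ln(2|\Sigma|+1)+1$, that realize every membership pattern on every set of at most $b$ labels.

(F2) There are maps $g_1,\dots,g_h:\Sigma\to\{1,\dots,a\}$, with $h\le\ell\log(|\Sigma|+1)+1$, such that on every set of at most $\ell$ labels, some $g_j$ takes no value more than $b$ times.

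For (F1), there are at most $(2|\Sigma|+1)^b$ patterns, and a random set realizes each of them with probability at least $2^{-b}$. For (F2), there are at most $(|\Sigma|+1)^\ell$ label sets. A random map fails on a given one with probability at most $a\,(e\ell/(ab))^b\le a2^{-b}\le\frac12$. So both families can be built greedily, with conditional expectations, in time $|\Sigma|^{O(\ell)}$. For large $r$, we have $aq\le\sqrt k\,(\log r)^3\le k$.

*The construction.* Add $k-1-a(q-1)$ colors to $Z(a,q)$, each of which joins $s$ to all other vertices. The gadget now has $k-1+a\le2k$ colors, which we call *structural*. By Lemma 5.2, every sheet is crossed by exactly $k-1$ of them, and every other cut by at least $k$.

The graph $G$ contains one copy $Z_{f,j}$ of this gadget for every edge $f$ of the Label Cover instance and every $j\le h$. The copies share the root $s$ and are otherwise disjoint. We divide these $\nu Dh/2$ copies into $\lceil\nu/(2k)\rceil$ batches of at most $kDh$ copies. Copies in the same batch use the same structural colors, and different batches use different ones. Hence there are at most $2\nu$ structural colors.

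For a copy $Z_{f,j}$ and a label $\beta\in\Sigma$, let $i=g_j(\beta)$. Let $\mathrm{In}(\beta)$ consist of edges from $s$ to the vertices $(\mathbf 1_i,\tau)$ with $\beta\in Y_\tau$. Let $\mathrm{Out}(\beta)$ consist of edges from $s$ to the vertices $(\mathbf 1_i,\tau)$ with $\beta\notin Y_\tau$. In both cases $1\le\tau\le q$. By (6), the sheet $S_\sigma$ is crossed by $\mathrm{In}(\beta)$ exactly if $\beta\in Y_{\sigma_i}$, and by $\mathrm{Out}(\beta)$ exactly if $\beta\notin Y_{\sigma_i}$. We add the following *label colors*.

- For $u\in U$ and $\alpha\in\Sigma'$, color $(u,\alpha)$ has the edges $\mathrm{Out}(\pi_f(\alpha))$ in every copy $Z_{f,j}$ with $f$ incident to $u$.
- For $v\in U'$ and $\beta\in\Sigma$, color $(v,\beta)$ has the edges $\mathrm{In}(\beta)$ in every copy $Z_{f,j}$ with $f$ incident to $v$.

A label color has at most $Dhq$ edges. A structural color has at most $kDh\cdot2^{a+1}(aq+1)\le4Dh\,r^{3/4}$ edges. For large $r$, both numbers are at most $r$.

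*Satisfiable formulas.* Take all structural colors, together with the $\nu$ label colors of a labeling that satisfies every edge. A cut $S$ with $s\notin S$ meets some copy $Z_{f,j}$ in a non-empty set $S'$. Every edge of this copy that crosses $S'$ also crosses $S$.

If $S'$ is not a sheet, then at least $k$ structural colors cross it. If $S'$ is a sheet, then $k-1$ structural colors cross it. The chosen label colors contain both $\mathrm{In}(\beta)$ and $\mathrm{Out}(\beta)$ in this copy for some $\beta$, and one of these crosses $S'$ as well. Hence $\mathrm{OPT}\le3\nu$. The same argument shows that the set of all colors is feasible for every formula.

*Unsatisfiable formulas.* Suppose that $X$ is feasible and $|X|\le\ell\nu/4$. For $u\in U\cup U'$, let $\Gamma(u)$ be the set of labels whose colors at $u$ belong to $X$. By regularity, the average of $|\Gamma(u)|+|\Gamma(v)|$ over the edges $[u,v]$ is at most $\ell/2$. So this sum is at most $\ell$ for at least half of the edges. Consider such an edge $f=[u,v]$.

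Assume that $\pi_f(\Gamma(u))$ and $\Gamma(v)$ are disjoint. By (F2), some $g_j$ takes no value more than $b$ times on their union. By (F1), for every $i$ there is an index $\sigma_i$ with the following property: among the labels in $g_j^{-1}(i)$, the set $Y_{\sigma_i}$ contains all those from $\pi_f(\Gamma(u))$ and none from $\Gamma(v)$. Then no label color in $X$ crosses the sheet $S_\sigma$ of $Z_{f,j}$. This cut of $G$ is crossed by at most $k-1$ colors of $X$, which is impossible.

So $\pi_f(\Gamma(u))$ meets $\Gamma(v)$. Give every vertex a uniformly random label from its set $\Gamma$, or an arbitrary label if that set is empty. This satisfies $f$ with probability at least $4/\ell^2$. The expected fraction of satisfied edges is therefore at least $2/\ell^2>\varepsilon$, a contradiction.

Thus $\mathrm{OPT}>\ell\nu/4$ for unsatisfiable formulas. The two cases differ by a factor $\ell/12=\Omega(\log r\log k)$. ■

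**Theorem 5.4** *On instances with $k\le n$,* MinLCC *has a randomized quasi-polynomial time $O(\log^2n)$-approximation algorithm. There is a constant $\gamma'>0$ such that no randomized quasi-polynomial time algorithm attains the ratio $\gamma'\log^2n$ on these instances, even without weights, unless all of NP has randomized quasi-polynomial time algorithms.*

**Proof.** The upper bound follows from Theorem 4.2.

For the lower bound, take a formula of size $N$. Apply the reduction of Theorem 5.3 with $r=2^{\lceil\log^2N\rceil}$ and $k=\lfloor r^{1/4}\rfloor$. Then $\ell=O(\log^4N)$, and the Label Cover instance has size $N^{O(\log\log N)}\le r$ before copies are taken. Hence $k\le n\le r^{O(1)}$. The whole construction, including (F1) and (F2), takes time quasi-polynomial in $N$. The gap is $\Omega(\log^2r)=\Omega(\log^2n)$. ■

Three questions remain open. For edge failures and fixed $k$, Theorem 3.3 and Observation 5.1 differ by a factor of two. We do not know whether the term $\log k$ in Theorem 3.4 is needed. Finally, we do not know whether the term $\log n$ in Theorem 4.2 can be removed, which would make Theorem 5.3 tight for fixed $r$ and $k$.

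## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy [1998]. Proof verification and the hardness of approximation problems. *Journal of the ACM 45*, 501–555.

[2] N. Bansal and K. Pruhs [2012]. Weighted geometric set multi-cover via quasi-uniform sampling. *Proceedings of ESA'2012*.

[3] T. Brüggemann, J. Monnot, and G.J. Woeginger [2003]. Local search for the minimum label spanning tree problem with bounded color classes. *Operations Research Letters 31*, 195–201.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips [2000]. Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA'2000*.

[5] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula [2010]. Approximability of capacitated network design. arXiv:1009.5734.

[6] T.M. Chan, E. Grant, J. Könemann, and M. Sharpe [2012]. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proceedings of SODA'2012*.

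[7] K. Chandrasekaran, C. Chekuri, W. Wang, and W. Zhu [2025]. Hedgegraph polymatroids. arXiv:2510.25043.

[8] K. Chandrasekaran, C. Xu, and X. Yu [2018]. Hypergraph $k$-cut in randomized polynomial time. *Proceedings of SODA'2018*.

[9] R-S. Chang and S-J. Leu [1997]. The minimum labeling spanning trees. *Information Processing Letters 63*, 277–282.

[10] D. Coudert, P. Datta, S. Pérennes, H. Rivano, and M-E. Voge [2007]. Shared risk resource group: Complexity and approximability issues. *Parallel Processing Letters 17*, 169–184.

[11] U. Feige [1998]. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM 45*, 634–652.

[12] M. Ghaffari, D.R. Karger, and D. Panigrahi [2017]. Random contractions and sampling for hypergraph and hedge connectivity. *Proceedings of SODA'2017*.

[13] E. Halperin and R. Krauthgamer [2003]. Polylogarithmic inapproximability. *Proceedings of STOC'2003*.

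[14] R. Hassin, J. Monnot, and D. Segev [2007]. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization 14*, 437–453.

[15] L. Jaffke, P.T. Lima, T. Masařík, M. Pilipczuk, and U.S. Souza [2023]. A tight quasi-polynomial bound for global label min-cut. *Proceedings of SODA'2023*.

[16] D.R. Karger [2000]. Minimum cuts in near-linear time. *Journal of the ACM 47*, 46–76.

[17] S. Khuller and U. Vishkin [1994]. Biconnectivity approximations and graph carvings. *Journal of the ACM 41*, 214–235.

[18] S.O. Krumke and H-C. Wirth [1998]. On the minimum label spanning tree problem. *Information Processing Letters 66*, 81–85.

[19] C. Lund and M. Yannakakis [1994]. On the hardness of approximating minimization problems. *Journal of the ACM 41*, 960–981.

[20] M. Naor, L.J. Schulman, and A. Srinivasan [1995]. Splitters and near-optimal derandomization. *Proceedings of FOCS'1995*.

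[21] C.St.J.A. Nash-Williams [1961]. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society 36*, 445–450.

[22] J. Pintér and K. Varga [2023]. Color-avoiding connected spanning subgraphs with minimum number of edges. arXiv:2302.11035.

[23] R. Raz [1998]. A parallel repetition theorem. *SIAM Journal on Computing 27*, 763–803.

[24] M. Taziki and A. Vakilian [2026]. Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742.

[25] L. Trevisan [2001]. Non-approximability results for optimization problems on bounded degree instances. *Proceedings of STOC'2001*.

[26] W.T. Tutte [1961]. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society 36*, 221–230.

[27] K. Varadarajan [2010]. Weighted geometric set cover via quasi-uniform sampling. *Proceedings of STOC'2010*.

[28] L.A. Wolsey [1982]. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica 2*, 385–393.
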